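# Exact Implicit Densities of Markov Chains with Small Isotropic Gaussian Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling algorithms for auto-encoders use Markov chains in which each step is drawn from a Gaussian whose mean and covariance depend on the current state. The stationary law of such a chain is usually regarded as a smoothed approximation of the target. We ask which targets can be obtained exactly. For chains with bounded mean displacement and continuous isotropic covariance, we show that the stationary densities are precisely the densities that extend to entire functions and are bounded below by a multiple of a Gaussian. Every such density is obtained with a smooth mean map uniformly close to the identity and a smooth, uniformly small variance, with no accept/reject step. The class does not grow if we allow anisotropic covariances with condition number $o(|x|^2)$. For example, with a Gaussian prior, the posterior of probit regression belongs to the class and that of logistic regression does not. The result concerns existence and gives no mixing rate.

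## 1 Introduction

A generative model does not have to provide a formula for its density. It may instead provide a random procedure, and define the density as the law to which the procedure converges. For a family of such *implicit density* models, a basic task is to describe the distributions that it contains.

Our starting point is the family introduced by Bengio, Alain and Rifai (2012) to explain the auto-encoder sampler of Rifai et al. (2012). Its members are Markov chains with Gaussian transitions. Those authors observed that the stationary density is an "uncountable Gaussian mixture" whose weights are that same density. They proposed to set the mean and covariance from local moments of the target, and they expected that steps of finite size could at best produce a smoothed copy of it.

This leaves a question about the model itself. *If the mean and covariance functions are chosen freely, which densities does the chain sample with no error? Does the answer change when the steps must be small?* The mixture equation is linear in the density once the chain is given. Solving it for the chain is harder: one must run the heat equation backwards for a time that varies with position, and keep the result positive.

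This paper makes the following contributions. First, we show in Section 3.2 that a stationary density is always bounded below by a multiple of a Gaussian, and that it is an entire function when the chain is *tame*. Tameness, defined in Section 2, holds in particular for bounded mean displacement and continuous isotropic covariance. Second, and this is the main contribution, we prove the converse in Sections 3.3 and 3.4. Every density with these two properties is exactly stationary for a smooth isotropic chain with arbitrarily small steps. No restriction is placed on its growth in the complex domain or on its number of modes. Finally, Section 4 gives examples and describes what happens without tameness. It also shows that one standard chain built from Gaussian-window local moments is exact only for Gaussian data, assuming finite variance and entropy.

## 2 Gaussian Chains and Their Implicit Densities

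Write $\mathcal N(x;m,S)$ for the Gaussian density on $\mathbb R^d$ with mean $m$ and covariance $S$. A *Gaussian chain* has transitions
$$X_{n+1}\sim\mathcal N\big(\mu(X_n),\Sigma(X_n)\big),\tag{1}$$
where $\mu$ and $\Sigma$ are Borel and $\Sigma(x)$ is positive definite. A probability density $p$ is stationary when
$$p(x)=\int p(\tilde x)\,\mathcal N\big(x;\mu(\tilde x),\Sigma(\tilde x)\big)\,d\tilde x .\tag{2}$$
We identify densities that agree almost everywhere.

All transition laws in (1) are mutually absolutely continuous. By Doob's theorem (see Kulik and Scheutzow, 2015), if a stationary density exists then it is unique, and the law of $X_n$ converges to it in total variation from every starting point. It therefore suffices to study (2).

### 2.1 Tame Chains

Let $\lambda_-(x)$ and $\lambda_+(x)$ be the extreme eigenvalues of $\Sigma(x)$, and let $\kappa=\lambda_+/\lambda_-$. We call the chain **tame** if, for every $R>0$,
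$$\lambda_-\ \text{ is bounded away from }0\text{ on }\ \{x:|\mu(x)|^2\le R\,\kappa(x)\}.\tag{3}$$
Thus the covariance may degenerate only when the mean is far away. Either of the following conditions implies (3).

- The eigenvalues of $\Sigma$ have a positive floor.
- $\Sigma$ is continuous, $\mu(x)-x$ is bounded, and $\kappa(x)=o(|x|^2)$ at infinity. The sets in (3) are then bounded. The condition on $\kappa$ is automatic for isotropic covariances, and so in dimension one.

A *Gaussian bump* is a function $ce^{-A|x|^2}$ with $c,A>0$. We call $p$ *entire* if it is the restriction of a holomorphic function on $\mathbb C^d$.

## 3 Exact Sampling as an Alternative to Smoothing

### 3.1 Previous Related Work

Alain and Bengio (2014) showed that regularized auto-encoders recover the score in the small-noise limit. Bengio et al. (2013) obtained exact stationarity at finite noise by sampling from the full denoising conditional, which is generally not Gaussian. Zhang et al. (2023) approximate that conditional by matching two moments. For Langevin discretizations, modifying the coefficients reduces the stationary bias to high order in the step size (Abdulle et al., 2014).

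Exact Gaussian chains are available for special targets. These include Gaussians (see Titsias et al., 2025) and marginals of symmetric conditionally normal laws (Gelman and Meng, 1991). They also include any convolution $p=\nu*\mathcal N(0,\lambda I)$, since one can take $\Sigma=\lambda I$ and let $\mu$ transport $p$ to $\nu$. Such convolutions obey a strong growth restriction in the complex domain (Hall, 2004). We know of no earlier characterization for state-dependent covariance.

The closest mathematical work concerns the states of the heat equation that are reachable by boundary control. These were described by holomorphic extension, on an interval by Martin et al. (2016) and Dardé and Ervedoza (2018), and on a ball by Strohmaier and Waters (2022). Our necessity estimate is of the kind used there. Our Lemma 1 is a whole-space version of their converse, proved with the power series used by Martin et al. Their controls may have either sign, whereas (2) requires positive weights of total mass one, tied to $p$ by a map close to the identity. Meeting these requirements is the new part of the argument. For it we also use Brownian stopping at a barrier (Root, 1969; Doob, 1984) and the flow of Moser (1965). Heat potentials have been applied to the identifiability of Gaussian mixtures by Nguyen and Nguyen (2026).

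### 3.2 A Characterization of the Implicit Densities

**Theorem 1.** *For a probability density $p$ on $\mathbb R^d$, the following are equivalent.*

*(a) $p$ is stationary for a tame Gaussian chain.*

*(b) $p$ is entire and is bounded below on $\mathbb R^d$ by a Gaussian bump.*

*(c) For every $\epsilon>0$ there are a $C^\infty$ diffeomorphism $\mu$ of $\mathbb R^d$ with $\sup_x|\mu(x)-x|\le\epsilon$, and a $C^\infty$ function $v:\mathbb R^d\to(0,\epsilon]$, such that $p$ is stationary for the chain with mean $\mu$ and covariance $vI$.*

The chain in (c) is tame, so (c) implies (a). We prove here that (a) implies (b).

**The Lower Bound**

Some compact set of pairs $(m,S)$, with $S$ positive definite, has positive probability under the law of $(\mu(X),\Sigma(X))$, $X\sim p$. The Gaussians with parameters in this set all dominate one Gaussian bump. By (2), $p$ dominates a multiple of it. This step does not use tameness.

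**The Entire Extension**

For $a,b\in\mathbb R^d$, the holomorphic extension of a Gaussian satisfies
$$|\mathcal N(a+ib;m,S)|=\mathcal N(a;m,S)\,e^{b^TS^{-1}b/2}.\tag{4}$$
Fix $r\ge1$, let $|a|,|b|\le r$, and take $(m,S)=(\mu(\tilde x),\Sigma(\tilde x))$.

If $|m|^2\le16r^2\kappa$, then (3) bounds $\lambda_-$ from below, so (4) is bounded by a constant depending only on $r$ and the chain. Otherwise $|a-m|\ge3r\sqrt\kappa$, which gives
$$(a-m)^TS^{-1}(a-m)\ge 9r^2/\lambda_-,\qquad b^TS^{-1}b\le r^2/\lambda_- .$$
Then (4) is at most $\lambda_-^{-d/2}e^{-4r^2/\lambda_-}$, a bounded function of $\lambda_->0$.

The Gaussian kernel in (2) is therefore bounded on compact subsets of $\mathbb C^d$, uniformly in $\tilde x$. Its integral against $p$ is entire.

### 3.3 A Positive Mixture with One Component at Each Location

We now assume (b) and begin the proof of (c). Let $H=\partial_t-\frac12\Delta$, where $\nabla$ and $\Delta$ act on $x$. A unit of heat released at position $m$ and time $-s$ has density $\mathcal N(\cdot;m,sI)$ at time $0$. We therefore want to produce $p$ from nonnegative heat sources on a surface $t=-s(x)$.

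The first step is to extend $p$ backwards in time, without regard to sign or growth.

**Lemma 1.** *If $p$ is entire, there is a real $U\in C^\infty(\mathbb R^d\times\mathbb R)$ with $HU=0$ and $U(\cdot,0)=p$.*

The derivation is in Appendix A.

**Making the Sources Nonnegative**

The function $U$ is positive in a thin layer before time $0$. Cutting it off outside this layer creates sources, some of which may be negative. The Gaussian lower bound supplies a background source that absorbs them.

**Lemma 2.** *Let $p$ satisfy (b), let $\gamma\le p$ be a Gaussian bump, and let $\epsilon>0$. There are $\tau\in(0,\epsilon]$, a smooth $h:\mathbb R^d\to(0,\tau/4]$, and a smooth $W$ on $\mathbb R^d\times(-\infty,0]$ such that, with $F=HW$:*

1. *$W(\cdot,0)=p$, $\ W=0$ for $t\le-\tau$, $\ 0\le W\le3p$, and $\int_{-\infty}^0W(x,t)\,dt\le\gamma(x)$;*
2. *$F\ge0$ everywhere, and $F>0$ for $-\tau<t<-2h(x)$;*
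3. *$F=0$ and $W>0$ for $t\ge-h(x)$.*

*Proof.* Write $\gamma=ce^{-A|x|^2}$ and set $\tau=\min\{\epsilon,1,1/(4A)\}$. Define the background
$$Q(x,t)=c_0\,e^{-1/(t+\tau)}\,\mathcal N\big(x;0,(t+2\tau)I\big)\qquad(-\tau<t\le0),$$
with $Q=0$ for $t\le-\tau$. For small $c_0>0$ we have $Q\le\gamma/2$. Also $HQ>0$ for $t>-\tau$.

Put $V=U-Q$, so that $p/2\le V(\cdot,0)\le p$. By continuity, there is a positive continuous function $h_0\le\min\{\tau/4,\gamma/(8p)\}$ such that
$$0<V(x,t)\le2p(x)\quad\text{for }-2h_0(x)\le t\le0 .$$
Taking extrema over this time interval, define the continuous functions
$$K(x)=\max_t|\nabla V|/V,\qquad k(x)=\min_t HQ/V>0 .$$

Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, satisfies $\zeta(\frac12)=\frac12$, and is concave on $[\frac12,\infty)$. Since $\zeta'\ge0$ has bounded second derivative, Taylor's formula gives $|\zeta''|\le C_0\sqrt{\zeta'}$ for some constant $C_0$.

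Choose a positive continuous function $\delta(x)$ with
$$\delta^4\le h_0,\qquad(24+8K)\delta^4\le\tfrac12,\qquad32C_0\delta^2\le\sqrt k.\tag{5}$$
Then choose a smooth $\rho>0$ with $\rho,|\nabla\rho|,|\Delta\rho|\le\delta$. A locally finite sum of smooth cutoff functions with sufficiently small positive coefficients has this property. Set
$$h=\rho^4,\qquad \xi=2+t/h(x),\qquad W=Q+\zeta(\xi)V .$$

We have $W=U>0$ for $t\ge-h$ and $W=Q$ for $t\le-2h$. Moreover, $0\le W\le\gamma/2+2p$ and $\int W\,dt\le\tau\gamma/2+4hp\le\gamma$. It only remains to prove $F\ge0$ where $0<\xi<1$.

In that region $|t|\le2\rho^4$. Differentiating $\xi=2+t\rho^{-4}$ gives
$$h|\nabla\xi|\le8\delta^4,\qquad h|\Delta\xi|\le48\delta^4,\qquad|\nabla\xi|^2\le64\delta^2/\sqrt h .$$
Since $HV=-HQ$,
$$F=(1-\zeta)HQ+V\zeta'\Big(\frac1h-\frac{\Delta\xi}2-\frac{\nabla\xi\cdot\nabla V}{V}\Big)-\frac12V\zeta''|\nabla\xi|^2 .$$
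By (5), the expression in large parentheses is at least $1/(2h)$. Hence $F\ge0$ wherever $\zeta''\le0$. Where $\zeta''>0$ we have $1-\zeta\ge\frac12$, and (5) gives
$$\frac FV\ \ge\ \frac k2+\frac{\zeta'}{2h}-\sqrt{\frac{k\zeta'}h}\ \ge\ 0 .\qquad\square$$

**Moving the Sources onto a Surface**

The source $F$ uses a range of variances at each location. We now replace it with a source that uses only one.

**Lemma 3.** *Under the assumptions of Lemma 2, there are a smooth $s:\mathbb R^d\to(0,\epsilon]$, a smooth positive probability density $\nu$, and a smooth $\Psi$ with $0\le\Psi\le\gamma$, such that*
$$p(x)=\int\mathcal N\big(x;m,s(m)I\big)\,\nu(m)\,dm,\qquad p-\nu=\tfrac12\Delta\Psi .\tag{6}$$

*Proof.* We first check that $F$ accounts for all of $W$. Let $P_u$ denote convolution with $\mathcal N(0,uI)$, and let $\psi$ be either the constant $1$ or an element of $C_c^\infty$. Multiply $HW=F$ by $(P_{t_1-t}\psi)(x)\beta(x/R)$, where $\beta$ is a smooth, radially nonincreasing cutoff equal to $1$ near $0$. Integrate by parts over $t\le t_1$. The terms containing derivatives of $\beta$ are $O(1/R)$, because $W\le3p$ and $W$ vanishes for $t\le-\tau$. Letting $R\to\infty$, first for $\psi=1$ and then for the other $\psi$, gives
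$$\iint F=1,\qquad W(\cdot,t)=\int_{-\infty}^tP_{t-t'}F(\cdot,t')\,dt' .\tag{7}$$
The second identity holds pointwise. Indeed, its right side is continuous, since $F$ is smooth and integrable and the heat kernel is bounded away from its pole.

Choose
$$s(x)=\int_{|x|^2}^\infty\omega(u)\,du,$$
where $\omega$ is smooth, positive, constant near $0$, and so small that $s<h$.

Draw a position and time $(B_{t_0},t_0)$ from the density $F$, and continue $B$ as a standard Brownian motion until time $0$. By (7), $B_t$ has density $W(\cdot,t)$ on the event $t_0<t$. In particular, $B_0\sim p$. Let
$$T=\inf\{t\ge t_0:\ t\ge-s(B_t)\},$$
and let $\nu$ be the law of $B_T$. The continuous function $t+s(B_t)$ is negative at $t_0$ and positive at $0$, so $T=-s(B_T)$. The strong Markov property at $T$ gives the first identity in (6). Appendix B shows that $\nu$ has a smooth positive density.

The occupation measure $E\mapsto\mathbb E\int_T^01_E(B_t)\,dt$ has a density $\Psi\le\int W\,dt\le\gamma$. Itô's formula between $T$ and $0$ gives $p-\nu=\frac12\Delta\Psi$ in the sense of distributions. As $p-\nu$ is smooth, Weyl's lemma shows that $\Psi$ is smooth. $\square$

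### 3.4 Closing the Chain with Small Steps

It remains to find a diffeomorphism $\mu$, within $\epsilon$ of the identity, that transports $p$ to $\nu$. We build it from maps that move points only inside small cubes.

Let $\ell=\epsilon/(2^{d+2}\sqrt d)$ and $\Omega_j=\ell\big(j+(-1,1)^d\big)$ for $j\in\mathbb Z^d$. Take a smooth nonnegative partition of unity $\phi_j$, consisting of translates of one function, with $\phi_j$ compactly supported in $\Omega_j$. Then $\int\phi_j=\ell^d$. Put $L=\sup\sum_j|\Delta\phi_j|$.

By the lower bound in (b), there is a Gaussian bump $\gamma\le p$ such that
$$\gamma(x)\le\frac{p(y)}{2^{d+1}L}\quad\text{whenever }|x-y|\le2\ell\sqrt d .\tag{8}$$
Apply Lemma 3 with this $\gamma$, and set $a_j=\int\phi_j\nu$ and $b_j=\int\phi_jp$. By (6) and (8),
$$|a_j-b_j|=\tfrac12\Big|\int\Psi\Delta\phi_j\Big|\le\tfrac14\ell^d\inf_{\Omega_j}p\le\tfrac14b_j,\qquad\tfrac12\Psi\sum_j|\Delta\phi_j|\le\tfrac18p .$$

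Consider the three families
$$f_j^0=\phi_jp-\tfrac12\Psi\Delta\phi_j,\qquad f_j^1=\frac{a_j}{b_j}\phi_jp,\qquad f_j^2=\phi_j\nu .$$
Each of these functions is smooth, is compactly supported in $\Omega_j$, and has integral $a_j$. Also $\sum_jf_j^0=p$ and $\sum_jf_j^2=\nu$.

Divide the indices into $2^d$ classes according to $j$ modulo $2$. The cubes in one class are disjoint. Starting from $p$, replace $f_j^0$ by $f_j^1$ one class at a time, and then replace $f_j^1$ by $f_j^2$ in the same way. Every intermediate sum is smooth and positive. It is at least $\frac34p-\frac18p$ in the first stage, and at least $\min\{\frac34p,\nu\}$ in the second.

Let $f,g$ be consecutive sums. On each cube of the class being changed, $f-g$ has compact support and integral zero. It therefore equals $\operatorname{div}u$ for a smooth vector field $u$ compactly supported in that cube. The densities $f_\theta=(1-\theta)f+\theta g$ satisfy $\partial_\theta f_\theta+\operatorname{div}u=0$, so the flow of $u/f_\theta$ over $0\le\theta\le1$ transports $f$ to $g$ (Moser, 1965). These flows combine into a diffeomorphism of $\mathbb R^d$ that moves no point by more than $2\ell\sqrt d$.

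Let $\mu$ be the composition of these $2^{d+1}$ diffeomorphisms. It transports $p$ to $\nu$ and satisfies $|\mu(x)-x|\le\epsilon$. With $v=s\circ\mu$, equation (6) gives
$$\int p(\tilde x)\,\mathcal N\big(x;\mu(\tilde x),v(\tilde x)I\big)\,d\tilde x=\int\nu(m)\,\mathcal N\big(x;m,s(m)I\big)\,dm=p(x).$$
This proves (c) and completes the proof of Theorem 1. $\square$

## 4 Examples and Scope

**Familiar Targets**

With a standard Gaussian prior, the probit posterior is proportional to $e^{-|x|^2/2}\prod_{i=1}^n\Phi(a_i^Tx)$. The normal distribution function $\Phi$ is entire and satisfies $\Phi(u)\ge ce^{-u^2}$ on $\mathbb R$. Hence this posterior has exact small-step chains.

For the logistic posterior, $1/p$ is proportional to $e^{x^Tx/2}\prod_i(1+e^{-a_i^Tx})$. This entire function has complex zeros as soon as some $a_i\ne0$. Thus $p$ is not entire, and no tame chain samples it exactly. The Student and Laplace densities are not entire either. The density proportional to $e^{-x^4}$ violates the lower bound, so it is stationary for no Gaussian chain at all.

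A position-dependent variance is essential in (c). If $\Sigma\succeq\lambda I$ everywhere with $\lambda>0$, then (2) and (4) give
$$|p(a+ib)|\le p(a)e^{|b|^2/(2\lambda)}.$$
The density $p(x)\propto\exp(-x^2/2+\cos x)$ violates this bound, because $p(ib)\propto\exp(b^2/2+\cosh b)$. It nevertheless satisfies (b). It has exact small-step chains, but no exact chain with a variance floor.

**Chains That Are Not Tame**

If all regularity is abandoned, an elementary exhaustion argument gives a larger class.

**Proposition 1.** *A density is stationary for some Borel Gaussian chain if and only if it has a lower semicontinuous version, possibly taking the value $+\infty$, that is bounded below by a Gaussian bump.*

*Proof.* Necessity follows from Section 3.2 and from Fatou's lemma applied to (2).

Conversely, let $q$ be integrable and lower semicontinuous, with $q\ge\gamma$ for a Gaussian bump $\gamma$. Choose $f\in C_c$ with $0\le f\le q$ and $\int f\ge\frac12\int q$. For small $u$ we have $P_uf\le f+\gamma\le2q$. This follows from uniform convergence on a large ball and from the Gaussian tail bound outside it. Hence $q-\frac14P_uf$ is lower semicontinuous, is at least $q/2$, and has integral at most $\frac78\int q$.

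Iterating from $q=p$ writes $p$ as a mixture of Gaussians. The mixing law on pairs $(m,u)$ is the image of the atomless law $p$ under some Borel map $(\mu,v)$. Then (2) holds with $\Sigma=vI$. $\square$

Even for smooth chains, condition (3) cannot be weakened by requiring it only for small $R$. In the plane, let
$$s(u)=\frac1{1+u^2},\qquad S(m)=\operatorname{diag}\big(1,s(m_1)\big),\qquad \nu(m)=\mathcal N(m_1;0,1)\,\mathcal N\big(m_2;0,s(m_1)\big).$$
Put $p=\int\mathcal N(\cdot;m,S(m))\nu(m)\,dm$. The Knothe–Rosenblatt map $\mu$ from $p$ to $\nu$ is a smooth diffeomorphism, and $p$ is stationary for $(\mu,S\circ\mu)$. Here $\kappa=1+\mu_1^2$, so (3) holds for every $R<1$. However,
$$p(0,z)\propto e^{-z^2/4}\int\sqrt{1+u^2}\,e^{-u^2(1+z^2/4)}\,du .$$
This function is holomorphic for $|\operatorname{Im}z|<2$ and tends to infinity as $z\to2i$ along the imaginary axis. So $p$ is not entire.

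**Local Moments**

The exact chain of Theorem 1 was not obtained by matching local moments. We show that one natural form of matching is rarely exact.

Let $X\sim q$ and $Y=X+G$, where $G\sim\mathcal N(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$. Put $m(y)=\mathbb E[X\mid Y=y]$ and $C(y)=\operatorname{Cov}(X\mid Y=y)$. These are the local moments of $q$ with a Gaussian window in place of a ball. The chain with $\mu=m$ and $\Sigma=C+\sigma^2I$ is the sampler of Zhang et al. (2023), observed at its noisy states. Its intended target is the law of $Y$, which always satisfies (b).

**Proposition 2.** *Suppose the density $q$ has finite second moment and finite differential entropy. The law of $Y$ is stationary for this chain if and only if $q$ is Gaussian.*

*Proof.* If $q$ is Gaussian, then so is $X$ given $Y$, and stationarity follows.

Conversely, draw $X'$ from $\mathcal N(m(Y),C(Y))$ given $Y$. Stationarity and the injectivity of Gaussian convolution give $X'\sim q$. Matching two moments gives $\mathbb E|Y-X'|^2=\mathbb E|Y-X|^2=d\sigma^2$. Write $\operatorname{Ent}$ for differential entropy. Since Gaussians maximize entropy at a given second moment,
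$$\operatorname{Ent}(X',Y)\le\operatorname{Ent}(X')+\operatorname{Ent}(Y-X')\le\operatorname{Ent}(X)+\operatorname{Ent}(G)=\operatorname{Ent}(X,Y).$$
Therefore $\operatorname{Ent}(X'\mid Y)\le\operatorname{Ent}(X\mid Y)$, and the right side is finite. For each $y$, however, $\mathcal N(m(y),C(y))$ is the unique law of maximal entropy with its mean and covariance. So $X$ given $Y=y$ is Gaussian for almost every $y$. By Bayes' rule $\log q$ is quadratic, and $q$ is Gaussian. $\square$

## 5 Conclusion

The implicit densities of tame Gaussian chains are exactly the entire densities that lie above a Gaussian bump. Within this class, finite Gaussian steps need not introduce any smoothing. Requiring the steps to be small, smooth and isotropic loses no density.

The construction uses global knowledge of the target, and its variance may decay very quickly at infinity. It would be useful to know which targets have exact chains that also mix rapidly, and whether a training criterion can find them. For $d\ge2$, we have also left open the class of continuous small-step chains with unrestricted condition number.

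## A Derivation of the backward extension

We prove Lemma 1. It suffices to construct smooth real solutions $u_n$ of $\partial_tu=\partial_x^2u$ on $\mathbb R^2$ such that
$$u_n(x,0)=x^n,\qquad\sup_{|x|\le r,\ t\in\mathbb R}|u_n(x,t)|\le C_r^{\,n+1}\quad(r\ge1).\tag{9}$$
Indeed, write $p=\sum_\alpha c_\alpha x^\alpha$. Since $p$ is entire, $\sum_\alpha|c_\alpha|C^{|\alpha|}<\infty$ for every $C$. Hence
$$U(x,t)=\sum_\alpha c_\alpha\prod_{i=1}^du_{\alpha_i}(x_i,t/2)$$
converges locally uniformly. Its sum solves $HU=0$ in the sense of distributions, and is therefore smooth.

Write $n=2k+e$ with $e\in\{0,1\}$, and put $N=n+1$. Define the widths
$$w_i=N^{-1/2}\max\{i,N\}^{-3/2}\quad(i\ge1),\qquad\text{so that}\quad\sum_iw_i\le3/N .$$
Following Hörmander (1983, Section 1.3), let $\chi$ be the convolution of $1_{[-2/N,2/N]}$ with all the uniform densities on $[-w_i/2,w_i/2]$. Then $\chi$ is smooth, equals $1$ near $0$, and vanishes for $|t|\ge4/N$. Placing one derivative on each of the first $j$ uniform densities gives
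$$|\chi^{(j)}|\le M_j:=\prod_{i\le j}(2/w_i).$$

Set
$$g(t)=\frac{n!}{k!}t^k\chi(t),\qquad u_n(x,t)=\sum_{j\ge0}g^{(j)}(t)\frac{x^{2j+e}}{(2j+e)!}.$$
Since $g^{(j)}(0)=n!\,1_{j=k}$, we have $u_n(x,0)=x^n$.

On the support of $\chi$, the $l$-th derivative of $t^k$ has absolute value at most $(4/N)^k(N^2/4)^l$. Also $M_{j-l}\le M_j(2N^2)^{-l}$ and $n!/k!\le N^{k+1}$. Leibniz's rule gives
$$|g^{(j)}|\le N4^k(9/8)^jM_j\le4^N2^jM_j .$$
The quantity $1/(w_ii^2)$ equals $(N/i)^2$ for $i\le N$ and $(N/i)^{1/2}$ for $i>N$. Using $N^m/m!\le\exp(N)$, we obtain
$$\prod_{i\le j}\frac1{w_ii^2}\le \exp(3N/2)\Big(\frac{N^j}{j!}\Big)^{1/2}.$$
Since $(2j+e)!\ge(j!)^2$, the $j$-th term of the series is bounded for $|x|\le r$ by
$$r4^N\exp(3N/2)\,2^{-j}\Big(\frac{(64r^4N)^j}{j!}\Big)^{1/2}\le r4^N\exp\big(\tfrac32N+32r^4N\big)\,2^{-j}.$$
This proves locally uniform convergence and the bound in (9).

Finally, applying $\partial_t-\partial_x^2$ to the partial sum over $j\le J$ leaves $g^{(J+1)}(t)\,x^{2J+e}/(2J+e)!$. By the same estimate this is $O(J^22^{-J})$, locally uniformly. Thus $u_n$ solves the heat equation in the sense of distributions, and is smooth. $\square$

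## B Detailed derivation of the smoothness of the mixture weights

We prove that the law $\nu$ in Lemma 3 has a smooth positive density. Let
$$D=\{t<-s(x)\},\qquad\Gamma=\{t=-s(x)\},\qquad O=\{-s(x)\le t\le0\}.$$
The gradient of $s$ vanishes only at $x=0$. We call $(0,-s(0))$ the tip of $\Gamma$.

We use three standard facts about the heat equation near a smooth boundary point whose tangent plane is not of the form $t=\text{const}$ (Doob, 1984; Lieberman, 1996).

- The point is regular: the probabilistic solution of the Dirichlet problem attains bounded continuous boundary data there.
- A solution that continuously attains smooth boundary data is smooth up to the boundary. On a smaller neighborhood, each of its $C^j$ norms is bounded in terms of its supremum and finitely many derivatives of the data (Schauder estimates).
- If such a solution is positive inside and vanishes at the point, then its spatial gradient there is nonzero (Hopf's lemma).

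**Away from the Tip**

Let $\tilde B$ be a Brownian motion started at $x$. For $t<0$, let $S$ be the first $u\ge0$ with $(\tilde B_u,t-u)\in O$, and define
$$\mathcal Rf(x,t)=\mathbb E\big[f(\tilde B_S,t-S);\,S<\infty\big],\qquad Z(x,t)=\mathbb E\int_0^SF(\tilde B_u,t-u)\,du .$$
For continuous $f$, the function $\mathcal Rf$ solves the heat equation in $D$. It involves only a compact part of $O$, because $s$ tends to $0$ at infinity.

By (7) and the strong Markov property, $Z=W-\mathcal RW$. Since $s<h$, the source $F$ vanishes near $\Gamma$. Thus, near any point of $\Gamma$ other than the tip, $Z$ solves $HZ=0$ in $D$, is smooth up to $\Gamma$, and vanishes on $O$. Moreover $Z>0$ in $D$ near $\Gamma$. To see this, note that with positive probability $\tilde B$ stays close enough to $x$ to avoid $O$ until it reaches the region where $F>0$.

By time reversal of Brownian motion, $Z$ is the occupation density of $(B_t,t)$ for $t_0<t<T$. Dynkin's formula then shows that the law of $(B_T,T)$ is the distribution $F-HZ$. Across $\Gamma$, the function $Z$ is continuous and its gradient jumps. Locally, therefore,
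$$HZ=\tfrac12(\nabla Z\cdot\nabla s)\,\delta_0\big(t+s(x)\big),$$
where $\delta_0$ is the Dirac mass and the gradient is taken from inside $D$. It follows that on $\mathbb R^d\setminus\{0\}$ the law $\nu$ has density
$$\nu(x)=-\tfrac12\nabla Z\big(x,-s(x)\big)\cdot\nabla s(x)=\tfrac12|\nabla Z|\,|\nabla s| .\tag{10}$$
This is smooth, and it is positive by Hopf's lemma. There is no atom at $0$, because $B_T=0$ would require $B$ to be at $0$ at the fixed time $-s(0)$.

**At the Tip**

Shift time so that the tip is the origin. For small times, $O$ coincides with the solid paraboloid $\{t\ge\omega_0|x|^2\}$, where $\omega_0=\omega(0)$. For a smooth function $f$ and small $x\ne0$, put
$$\nu_f(x)=\omega_0\,x\cdot\nabla(f-\mathcal Rf)\big(x,\omega_0|x|^2\big).$$
This is linear in $f$, and $\nu=\nu_W$ by (10). Since $\mathcal R$ looks only backwards in time, we may compute $\nu_f$ using the whole paraboloid. The map $f\mapsto\nu_f$ then commutes with orthogonal transformations of $x$. It also commutes with parabolic scaling: if $f_r(x,t)=f(rx,r^2t)$, then $\nu_{f_r}(x)=\nu_f(rx)$.

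We claim that $\nu_f$ is a polynomial whenever $f$ is. Every polynomial is a sum of terms $f=t^a|x|^{2b}Y(x)$, where $Y$ is a homogeneous harmonic polynomial of some degree $l$. For fixed $a,b,l$, the linear map sending $Y$ to the restriction of $\nu_f$ to the unit sphere commutes with the orthogonal group. Spherical harmonics of different degrees form inequivalent irreducible representations of that group. By Schur's lemma, the restriction is again a spherical harmonic $\tilde Y$ of degree $l$. For $d=1$ this is just preservation of parity. Scaling now gives $\nu_f=|x|^{2a+2b}\tilde Y(x)$, which proves the claim.

Fix an integer $n\ge0$. Write $W=P+E$, where $P$ is the Taylor polynomial of $W$ at the tip of degree $n$, with $t$ counted as having degree two. As $r\to0$, the functions
$$E^{(r)}(x,t)=r^{-n-1}E(rx,r^2t)$$
are bounded in every $C^j$ norm on compact sets. The functions $\mathcal RE^{(r)}$ are then locally uniformly bounded, by the definition of $\mathcal R$. The Schauder estimates, applied on the fixed part of the paraboloid with $\frac12\le|x|\le2$, bound all derivatives of $\nu_{E^{(r)}}$ on the unit sphere uniformly in $r$. Scaling back gives
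$$|\partial^\alpha\nu_E(x)|\le C_\alpha|x|^{n+1-|\alpha|}$$
for small $x\ne0$.

Hence $\nu=\nu_P+\nu_E$ extends to a $C^n$ function at $0$. Since $n$ is arbitrary, $\nu$ is smooth. Taking $n=0$ gives $\nu(0)=W(\text{tip})\,\nu_1$, where the constant $\nu_1$ corresponds to $f=1$. The first factor is positive by Lemma 2. The second is positive by Hopf's lemma applied to $1-\mathcal R1$. Thus $\nu$ is smooth and positive on all of $\mathbb R^d$. $\square$
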